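\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A Note on the Exact Range of Industry Profit in Bertrand Competition under Market Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bertrand competition among $n\ge2$ firms with zero cost, facing unit-demand consumers whose willingness to pay has an arbitrary, possibly unbounded, distribution. We find exactly which finite industry profits arise in equilibrium under some market segmentation profile, and hence a necessary and sufficient condition for profit to be always zero. A finite moment of order $n/(n-1)$ guarantees zero profit. This order is sharp: with a Pareto distribution of index in $(1,n/(n-1)]$, private segmentation lets the firms extract the entire surplus. A Folk Theorem, in which one segmentation profile supports every strictly positive profit vector, holds if and only if mean willingness to pay is infinite. An infinite mean is also necessary and sufficient for some public segmentation to support positive profit.

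\noindent\emph{Keywords:} Bertrand Competition, Market Segmentation, Folk Theorem, Heavy Tails
\end{abstract}

\newpage
{
  \hypersetup{linkcolor=black}
  \tableofcontents
}
\newpage

\section{Introduction}

Firms increasingly set prices from consumer data, and rival firms rarely hold the same data. What such information can do to profit is well understood for a monopolist,\footnote{See \cite{BBM2015}.} and much is known for sellers of differentiated goods.\footnote{See \cite{RZ2024} and \cite{EGKL2026}.} For homogeneous goods, \cite{XZZ2026} prove that no market segmentation profile yields positive profit if willingness to pay (WTP) is bounded. They ask whether, with unbounded WTP, segmentation can produce a Folk Theorem like that of \cite{BM1999}.

In an unsegmented market, positive profit requires unbounded monopoly revenue.\footnote{See \cite{KW2000}.} With segmentation, much less is needed. Suppose that $n$ firms observe independent signals with $\Pr(m_i>a)=a^{-1/(n-1)}$ for $a\ge1$, that WTP is the smallest signal, and that each firm charges its own signal. Firm $i$ earns $1$ at every price in $[1,m_i]$ and less at any other price. So this is an equilibrium, and it leaves consumers no surplus. Yet WTP is Pareto with index $n/(n-1)$, and its mean and its monopoly price are both finite.

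For which distributions of WTP can segmentation soften competition, and by how much? This note answers both questions for every distribution and every $n\ge2$. Theorem~\ref{thm:main} shows that the finite equilibrium industry profits form an interval starting at zero, and gives a formula for its upper end. When mean WTP is finite, it also identifies the stochastically highest equilibrium distribution of transaction prices. When mean WTP is infinite, it gives the Folk Theorem. Corollary~\ref{cor:tails} shows that $n/(n-1)$ is the critical tail index. Theorem~\ref{thm:public} shows that if all firms must share the same information, positive profit is possible exactly when mean WTP is infinite.

\section{Model and Main Result}

The model is that of \cite{XZZ2026} without the bound on WTP. The firms are $i\in N=\{1,\dots,n\}$, with $n\ge2$ and zero cost. A unit mass of consumers has WTP $\omega\in\Omega:=[0,\infty)$, distributed according to a Borel probability measure $\mu$. A \emph{market segmentation profile} is a Markov kernel $\pi:\Omega\to\Delta(\mathbb{R}^n)$. It draws messages $\mathbf{m}=(m_i)_{i\in N}$, and firm $i$ observes only $m_i$.\footnote{Messages in any standard Borel space can be encoded as real numbers. We use this without comment. We also specify $\pi$ by giving a joint law of $(\omega,\mathbf{m})$ whose first marginal is $\mu$.} The profile is \emph{public} if $m_1=\dots=m_n$ almost surely. A strategy is a kernel $\sigma_i:\mathbb{R}\to\Delta([0,\infty))$, and firms randomize independently.

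For a price profile $\mathbf{p}$, write $\pmin:=\min_j p_j$. Firm $i$'s profit from a consumer is a measurable function $q_i(\mathbf{p},\omega)\ge0$ with
\begin{equation}\label{eq:q}
\begin{cases}
q_i(\mathbf{p},\omega)=0 & \text{if } p_i>\min\{\pmin,\omega\},\\
\sum_{j\in N}q_j(\mathbf{p},\omega)=\pmin & \text{if } \pmin\le\omega.
\end{cases}
\end{equation}
Thus a consumer is \emph{served} when $\pmin\le\omega$, and ties between firms are broken by an arbitrary fixed rule. The consumer's \emph{payment} is $P:=\pmin\,\one\{\pmin\le\omega\}$. Firm $i$'s expected profit is $Q_i:=\E[q_i]$, and \emph{industry profit} is $\sum_iQ_i=\E[P]$. Throughout, an \emph{equilibrium} is a Nash equilibrium in which every $Q_i$ is finite.\footnote{Finiteness is automatic if $\E[\omega]<\infty$. For a firm with $Q_i=\infty$, the Nash inequality would impose no restriction.}

Put $D(a):=\mu((a,\infty))$ and $k:=1/(n-1)$. Let $\mathcal{A}$ be the family of Borel sets contained in a compact subinterval of $(0,\infty)$. Define
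\begin{equation}\label{eq:Pi}
\Pi_n(\mu):=\inf_{A\in\mathcal{A}}\int_{(0,\infty)\setminus A}w_A(a)D(a)\,da,
\qquad
w_A(a):=\exp\Big(k\int_{A\cap(0,a)}\frac{db}{b}\Big).
\end{equation}
In words, we may delete the area under the demand curve at any set of prices $A\in\mathcal{A}$, at the cost of inflating demand at all higher prices. Taking $A=\emptyset$ gives $\Pi_n(\mu)\le\E[\omega]$. Since each $A$ is bounded and $w_A\ge1$, we have $\Pi_n(\mu)=\infty$ if and only if $\E[\omega]=\infty$.

\begin{theorem}\label{thm:main}
Fix any $n\ge2$, any $\mu$, and any $(q_i)_{i\in N}$ satisfying \eqref{eq:q}.
\begin{enumerate}[(a)]
\item The set of industry profits, over all segmentation profiles and all their equilibria, is
\[
\{t\in[0,\infty):t\le\Pi_n(\mu)\}.
\]
In particular, all firms earn zero in every equilibrium of every segmentation profile if and only if $\Pi_n(\mu)=0$.

\item Suppose $\E[\omega]<\infty$. Then the equation
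\begin{equation}\label{eq:J}
J(a)=\int_a^\infty\min\Big\{D(b),\frac{kJ(b)}{b}\Big\}\,db,\qquad a\ge0,
\end{equation}
has a greatest nonnegative solution $J$, and $J(0)=\Pi_n(\mu)$. In every equilibrium of every segmentation profile,
\[
\Pr(P>a)\le H^*(a):=\min\{D(a),kJ(a)/a\}\qquad\text{for all }a>0.
\]
Some segmentation profile has an equilibrium attaining this bound at every $a>0$. The same profile supports every industry profit in $[0,\Pi_n(\mu)]$, with equal profits and all consumers served.

\item Suppose $\E[\omega]=\infty$. Then there is a segmentation profile whose set of equilibrium profit vectors is $\{0\}\cup(0,\infty)^n$, and each of these vectors is attained with all consumers served. No other vector arises in an equilibrium of any segmentation profile.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 bound equilibrium prices from above. Step 4 gives a general construction of equilibria, which Steps 5 and 6 apply to finite and infinite means.

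\step{Step 1: Price caps.}
Fix a segmentation profile and an equilibrium. Define
\begin{equation}\label{eq:HIT}
\begin{gathered}
H(a):=\Pr(P>a),\qquad I(a):=\int_a^\infty H(b)\,db,\\
T(a):=\E[P\,\one\{P>a\}]=I(a)+aH(a).
\end{gathered}
\end{equation}
Industry profit is $I(0)$. Given $a>0$, let firm $i$ replace its price $p_i$ by $\min\{p_i,a\}$. Nothing changes on $\{p_i\le a\}$. On $\{p_i>a\}$ the firm gives up $\E[q_i\one\{p_i>a\}]$. This equals $\E[q_i\one\{P>a\}]$, because $q_i>0$ forces $p_i=P$. In return, the firm is the sole seller, at price $a$, on the event $\{\pmin>a,\ \omega\ge a\}$. Since $Q_i$ is finite and the deviation is unprofitable,
\begin{equation}\label{eq:cap}
aH(a)\le a\Pr(\pmin>a,\ \omega\ge a)\le\E[q_i\one\{P>a\}].
\end{equation}
If industry profit is positive, then $H(a)>0$ for some $a>0$, so \eqref{eq:cap} gives $Q_i>0$ for every $i$. This proves the last sentence of (c).

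Summing \eqref{eq:cap} over $i$ gives $naH(a)\le T(a)$, that is, $H(a)\le kI(a)/a$. Also $P\le\omega$. Hence
\begin{equation}\label{eq:feasible}
H(a)\le\min\{D(a),kI(a)/a\}\qquad\text{for all }a>0.
\end{equation}
We record one more fact. Let $H\ge0$ be any integrable function, let $I(a)=\int_a^\infty H$, and let $\kappa>0$. Then
\begin{equation}\label{eq:positive}
I(0)>0\ \text{ and }\ H(a)\le\kappa I(a)/a\ \ \forall a>0
\quad\Longrightarrow\quad I(a)>0\ \ \forall a>0.
\end{equation}
Indeed, $a^\kappa I(a)$ is locally absolutely continuous on $(0,\infty)$, has nonnegative derivative almost everywhere, and is positive for small $a$.

\step{Step 2: The upper bound.}
We show that every integrable $H\ge0$ satisfying \eqref{eq:feasible}, with $I(a)=\int_a^\infty H$, has $I(0)\le\Pi_n(\mu)$. For $A\in\mathcal{A}$, the function $w_A$ is Lipschitz and eventually constant, and $w_A(0)=1$. For almost every $a$,
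\[
(w_AI)'(a)=w_A(a)\Big(\one\{a\in A\}\frac{kI(a)}{a}-H(a)\Big)\ge-\one\{a\notin A\}\,w_A(a)D(a).
\]
Since $I(a)\to0$ as $a\to\infty$, integration gives $I(0)\le\int_{(0,\infty)\setminus A}w_AD$. Now take the infimum over $A$. In particular, no equilibrium industry profit exceeds $\Pi_n(\mu)$, so (a) will follow from (b) and (c).

\step{Step 3: The greatest solution.}
Assume $\E[\omega]<\infty$, so that $D$ is integrable. For $\eta\ge0$ and measurable $f\ge0$, let
\[
(L_\eta f)(a):=\eta+\int_a^\infty\min\{D(b),kf(b)/b\}\,db.
\]
This is nondecreasing in $f$ and in $\eta$, and it never exceeds $f_\eta(a):=\eta+\int_a^\infty D$. The iterates of $L_\eta$ starting from $f_\eta$ therefore decrease to a limit $J_\eta\ge\eta$, which is nondecreasing in $\eta$. By dominated convergence, $J_\eta=L_\eta J_\eta$.

Put $J:=J_0$. If $0\le f\le L_0f$, then $f\le f_0$, and by induction $f$ lies below every iterate, so $f\le J$. Thus $J$ is the greatest solution of \eqref{eq:J}. In any equilibrium, \eqref{eq:feasible} gives $I\le L_0I$. Hence $I\le J$, and \eqref{eq:feasible} then gives $H\le H^*$.

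Step 2, applied to $H^*$, shows $J(0)\le\Pi_n(\mu)$. For the reverse inequality, fix $\eta>0$ and set
\[
A:=\{a>0:kJ_\eta(a)<aD(a)\}.
\]
We have $aD(a)\to0$ as $a\to0$, and also as $a\to\infty$ because the mean is finite. Since $J_\eta\ge\eta$, it follows that $A\in\mathcal{A}$. Almost everywhere, $J_\eta'(a)$ equals $-kJ_\eta(a)/a$ on $A$ and $-D(a)$ off $A$. So $(w_AJ_\eta)'$ equals $0$ on $A$ and $-w_AD$ off $A$, and
\[
J_\eta(0)=\eta\lim_{a\to\infty}w_A(a)+\int_{(0,\infty)\setminus A}w_A(a)D(a)\,da\ge\Pi_n(\mu).
\]
As $\eta\downarrow0$, the functions $J_\eta$ decrease to a solution of \eqref{eq:J}, again by dominated convergence. This solution is at most $J$. Hence $J(0)\ge\Pi_n(\mu)$.

\step{Step 4: A construction.}
Let $u$ be uniform on $(0,1)$ and jointly distributed with $\omega\sim\mu$. Let $\varphi:(0,1)\to[0,\infty)$ be nonincreasing, with $0<\int_0^1\varphi<\infty$ and $\varphi(u)\le\omega$ almost surely. We want $\varphi(u)$ to be the payment. Write $G$ for its law, and define $H,I,T$ by \eqref{eq:HIT} with $P=\varphi(u)$. Let $\theta_1,\dots,\theta_n\in(0,1)$ be market shares summing to one, and assume
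\begin{equation}\label{eq:down}
aH(a)\le\theta_iT(a)\qquad\text{for all }a>0\text{ and }i\in N.
\end{equation}
Equivalently, $H\le K_i$ for all $i$, where
\[
K_i(a):=\frac{\theta_i}{1-\theta_i}\,\frac{I(a)}{a}.
\]
By \eqref{eq:positive}, $T\ge I>0$ everywhere. So $K_i$ is a strictly decreasing, locally Lipschitz bijection of $(0,\infty)$ onto itself, and
\begin{equation}\label{eq:Kprime}
-K_i'(a)=\frac{\theta_i}{1-\theta_i}\,\frac{T(a)}{a^2}\qquad\text{for almost every }a.
\end{equation}
Let $c_i:=K_i^{-1}$. Then $\varphi(u)\le c_i(u)$ for all $u\in(0,1)$. Otherwise, any $a\in(c_i(u),\varphi(u))$ would have $H(a)\ge u>K_i(a)$.

The messages are price recommendations. Draw a winner $W$ independently of $(u,\omega)$, with $\Pr(W=i)=\theta_i$. If $\varphi(u)=0$, every firm receives the message $0$. Otherwise $m_W=\varphi(u)$, and given $(u,\omega,W)$ the other messages are independent, with
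\begin{equation}\label{eq:losers}
\Pr(m_j\in dx\mid u,\omega,W)=\frac{\one\{x>c_j(u)\}\,x\,G(dx)}{T(c_j(u))},\qquad j\ne W.
\end{equation}
Firms are not told $W$. If all firms obey, every consumer is served and pays $\varphi(u)$, and $W$ is the only cheapest firm whenever $\varphi(u)>0$. Firm $i$'s profit from messages in a Borel set $B\subset(0,\infty)$ is then
\begin{equation}\label{eq:obey}
\theta_i\int_Bx\,G(dx).
\end{equation}

We claim that obedience is an equilibrium provided that, almost surely on $\{\varphi(u)>0\}$,
\begin{equation}\label{eq:up}
y\prod_{j\ne W}\Pr(m_j\ge y\mid u,\omega,W)\le\varphi(u)\qquad\text{for all }y\in(\varphi(u),\omega].
\end{equation}
Every strategy is a mixture of measurable pure strategies. So it suffices to consider a deviation in which firm $i$ charges $d(x)$ after message $x$. After message $0$ all rivals charge $0$, and no price earns anything. Charging $d(x)=0$ never earns anything either. Two sets of messages remain.

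First consider positive messages with $d(x)>x$. If $W\ne i$, firm $i$ still sells nothing. If $W=i$, its expected profit given $(u,\omega,W)$ is zero when $d(\varphi(u))>\omega$, and is at most $\varphi(u)$ otherwise, by \eqref{eq:up}. Obedience earns $\varphi(u)$, so there is no gain.

Now consider $B:=\{x:0<d(x)<x\}$. On $\{W=i,\ m_i\in B\}$ the deviation earns $\theta_i\int_Bd(x)\,G(dx)$. If $W\ne i$ and $m_i=x\in B$, a sale requires $d(x)\le\varphi(u)$, and hence $d(x)\le c_i(u)$. By \eqref{eq:losers} and Tonelli's theorem, the profit on $\{W\ne i,\ m_i\in B\}$ is at most
\begin{align*}
&(1-\theta_i)\int_Bd(x)\,x\left[\int_0^1\frac{\one\{d(x)\le c_i(u)<x\}}{T(c_i(u))}\,du\right]G(dx)\\
&\qquad\le\theta_i\int_Bd(x)\,x\left[\int_{d(x)}^x\frac{da}{a^2}\right]G(dx)
=\theta_i\int_B\big(x-d(x)\big)\,G(dx).
\end{align*}
For the inequality, we extended the inner integral to $u\in(0,\infty)$, substituted $u=K_i(a)$, and used \eqref{eq:Kprime}. The two contributions add up to at most \eqref{eq:obey}. This proves the claim. The bounds award every tie to the deviator, so they hold for every rule satisfying \eqref{eq:q}.

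\step{Step 5: Finite mean.}
Assume $\E[\omega]<\infty$. If $J(0)=0$, then $H^*\equiv0$, and the equilibrium in which all firms charge $0$ completes the proof of (b). Suppose $J(0)>0$. By \eqref{eq:positive}, $J>0$ everywhere, so $K(a):=kJ(a)/a$ is a strictly decreasing bijection of $(0,\infty)$ onto itself. Define
\[
v(u):=\inf\{a\ge0:D(a)\le u\},\qquad\omega:=v(u),\qquad\varphi(u):=\min\{v(u),K^{-1}(u)\}.
\]
We have $v(u)>a$ if and only if $u<D(a)$, so $\omega\sim\mu$. Likewise, for $a>0$, we have $\varphi(u)>a$ if and only if $u<H^*(a)$. In the notation of Step 4, $H=H^*$ and $I=J$. Take $\theta_i=1/n$. Then $K_i=K\ge H^*$, which is \eqref{eq:down}.

To verify \eqref{eq:up}, let $x:=\varphi(u)<y\le v(u)$. Then $x=K^{-1}(u)=c_j(u)$ for all $j$. For $a\in[x,y)$ we have $K(a)\le u<D(a)$, so $H^*(a)=kJ(a)/a$. Since $J'=-H^*$ almost everywhere, this gives
\[
J(a)=J(x)(x/a)^k\quad\text{and}\quad T(a)=(1+k)J(a)\qquad\text{for }a\in[x,y).
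\]
By \eqref{eq:losers}, each $j\ne W$ has
\[
\Pr(m_j\ge y\mid u,\omega,W)=\lim_{a\uparrow y}\frac{T(a)}{T(x)}=(x/y)^k.
\]
Since $k(n-1)=1$, condition \eqref{eq:up} holds with equality. So obedience is an equilibrium with $\Pr(P>a)=H^*(a)$ for all $a>0$, and each firm earns $\Pi_n(\mu)/n$.

Finally, append to all messages a common variable $z$, uniform on $(0,1)$ and independent of everything else. For $\lambda\in[0,1]$, let the firms obey if $z\le\lambda$ and charge $0$ otherwise. This is an equilibrium conditional on each $z$, and hence an equilibrium. All consumers are served, and each firm earns $\lambda\Pi_n(\mu)/n$. This proves (b).

\step{Step 6: Infinite mean.}
Assume $\E[\omega]=\infty$. For integers $j\ge0$, put
\begin{equation}\label{eq:blocks}
B_j:=[2^j,2^{j+1}),\qquad e_j:=\int_{B_j}x\,\mu(dx),\qquad\text{so that}\quad\sum_je_j=\infty.
\end{equation}
Fix a target $\mathbf{Q}\in(0,\infty)^n$. Let $s_0:=\sum_iQ_i$, $\theta_i:=Q_i/s_0$ and $\varepsilon:=\min_i\theta_i/5$. Define recursively
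\[
r_j:=\min\{e_j,\varepsilon s_j\},\qquad s_{j+1}:=s_j-r_j.
\]
The $s_j$ decrease to a limit $s_\infty\ge0$, and $\sum_j\min\{e_j,\varepsilon s_\infty\}\le\sum_jr_j\le s_0$. If $s_\infty>0$, this would force $\sum_je_j<\infty$. So $s_\infty=0$, and $\sum_{l\ge j}r_l=s_j$ for every $j$.

Let $\nu:=\sum_{j:e_j>0}(r_j/e_j)\,\mu|_{B_j}$, so that $\nu\le\mu$. Let $G$ be $\nu$ plus an atom of mass $1-\nu(\Omega)$ at zero. Its mean is $s_0$. Choose a nonincreasing $\varphi$ such that $\varphi(u)$ has law $G$. Set $\omega=\varphi(u)$ when $\varphi(u)>0$. On the remaining event, if it has positive probability, draw $\omega$ from the normalization of $\mu-\nu$. Then $\omega\sim\mu$, and \eqref{eq:up} holds vacuously.

For $l\ge j$ we have $\nu(B_l)\le2^{-l}r_l\le2^{-l}\varepsilon s_j$. Hence, for $a\in B_j$,
\[
aH(a)\le2^{j+1}\sum_{l\ge j}2^{-l}\varepsilon s_j=4\varepsilon s_j,
\qquad
\theta_iT(a)\ge5\varepsilon s_{j+1}\ge5\varepsilon(1-\varepsilon)s_j\ge4\varepsilon s_j.
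\]
The same estimates with $j=0$ hold for $a\in(0,1)$. So \eqref{eq:down} holds. Step 4 yields a segmentation profile and an equilibrium with profit vector $\mathbf{Q}$, in which all consumers are served.

It remains to support all targets with one profile. Enumerate the rational points of $(0,\infty)^n$ as $\mathbf{Q}^1,\mathbf{Q}^2,\dots$. Independently of $\omega$, draw an index $l\ge1$ with probability $2^{-l}$, and use the segmentation just built for the target $2^l\mathbf{Q}^l$. Announce to all firms both $l$ and an independent uniform variable $z$. Any $\mathbf{Q}\in(0,\infty)^n$ is a finite convex combination $\sum_l\lambda_l\mathbf{Q}^l$. Obeying when $z\le\lambda_l$, and charging $0$ otherwise, is an equilibrium with profit vector $\mathbf{Q}$. Always charging $0$ gives the zero vector. This proves (c), and with it (a).
\end{proof}

Industry profit never exceeds $\E[\omega]$, so an infinite mean is necessary as well as sufficient for the Folk Theorem in (c). We next turn the formula into simple conditions on the tail of $\mu$.

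\begin{corollary}\label{cor:tails}
Let $n\ge2$.
\begin{enumerate}[(a)]
\item If $\liminf_{a\to\infty}a^{1/(n-1)}\E[(\omega-a)^+]=0$, then all firms earn zero in every equilibrium of every segmentation profile. This condition holds if $a^{n/(n-1)}D(a)\to0$, and in particular if $\E[\omega^{n/(n-1)}]<\infty$.
\item If $\liminf_{a\to\infty}a^{n/(n-1)}D(a)>0$, then some segmentation profile has an equilibrium in which every firm earns a positive profit.
\item Suppose $\E[\omega]<\infty$. The firms extract the entire surplus $\E[\omega]$ in some equilibrium of some segmentation profile if and only if $\E[\omega\mid\omega>a]\ge na$ for every $a>0$ with $D(a)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $0<\delta<a$, taking $A=[\delta,a]$ in \eqref{eq:Pi} gives
\[
\Pi_n(\mu)\le\delta+\delta^{-k}a^k\,\E[(\omega-a)^+].
\]
Let $a\to\infty$ along a sequence attaining the lower limit, and then let $\delta\to0$. This gives $\Pi_n(\mu)=0$. Next, note that $n/(n-1)=1+k$. If $D(a)=o(a^{-1-k})$, then $\E[(\omega-a)^+]=\int_a^\infty D=o(a^{-k})$. If $\E[\omega^{1+k}]<\infty$, then $a^{1+k}D(a)\le\E[\omega^{1+k}\one\{\omega>a\}]\to0$.

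(b) For small $\gamma>0$, the function $H(a):=\gamma\min\{1,a^{-1-k}\}$ lies below $D$. It has $kI(a)/a=H(a)$ for $a\ge1$, and $kI(a)/a\ge\gamma$ for $a<1$. So it satisfies \eqref{eq:feasible}, and Step 2 gives $\Pi_n(\mu)\ge\int_0^\infty H>0$. Now apply Theorem~\ref{thm:main}(b) or (c).

(c) The stated condition is equivalent to \eqref{eq:feasible} with $H=D$. Full extraction means $P=\omega$ almost surely, so the condition is necessary by Step 1. Conversely, it gives $\Pi_n(\mu)\ge\E[\omega]$ by Step 2, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

Bounded WTP, the case treated by \cite{XZZ2026}, falls under (a). So does every distribution with finite variance, for every $n\ge2$.

\begin{example}[Pareto WTP]
Let $D(a)=\min\{1,a^{-\beta}\}$ with $\beta>0$. If $\beta\le1$, the Folk Theorem holds. If $\beta>1$, then $\E[\omega\mid\omega>a]=\max\{a,1\}\beta/(\beta-1)$. So the firms can extract the entire surplus if $1<\beta\le n/(n-1)$, and they always earn zero if $\beta>n/(n-1)$. With $\beta=3/2$, three firms can take everything, while four firms can take nothing.
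\end{example}

\begin{example}[Partial extraction]
Let $n=2$. A fraction $\lambda\in(0,1)$ of consumers have Pareto WTP with index $2$ on $[1,\infty)$, and the others have WTP $1$. Then $\Pi_2(\mu)=2\sqrt\lambda$. The upper bound comes from $A=[\sqrt\lambda,1]$. The lower bound comes from Step 2 with $H(a)=\min\{1,\lambda/a^2\}$. With $\lambda=0.01$, industry profit can reach $0.2$, which is ten times the total WTP of the heavy-tailed group.
\end{example}

\begin{example}[Moments do not determine the answer]
For $j\ge1$, let $a_j:=\exp(4^j)$ and $r_j:=\exp(-3^j)$. Let $\mu$ put mass $r_j/a_j$ at $a_j$, and the remaining mass at $a_0:=0$. Every moment of order greater than one is infinite. Moreover, $\E[(\omega-a)^+]\ge r_{j+1}/2$ for $a\in[a_{j-1},a_j]$, so $a^k\E[(\omega-a)^+]\to\infty$. Nevertheless, $\Pi_n(\mu)=0$ for every $n\ge2$.

To see this, fix $\tau\in(0,1)$ and $l\ge1$, and take $A=\bigcup_{j=1}^l[\tau^{2^j}a_j,a_j]$. For $j\le l$, the set $(a_{j-1},a_j)\setminus A$ has length at most $\tau^{2^j}a_j$. On this set, $D\le2r_j/a_j$, and $w_A\le\tau^{2-2^j}$ because $k\le1$. Beyond $a_l$ we have $w_A\le\tau^{-2^{l+1}}$, and $\int_{a_l}^\infty D\le2r_{l+1}$. Hence
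\[
\Pi_n(\mu)\le2\tau^2\sum_{j\ge1}r_j+2\tau^{-2^{l+1}}r_{l+1}.
\]
Let $l\to\infty$ and then $\tau\to0$. Thus the exact condition $\Pi_n(\mu)=0$ is strictly weaker than the condition in Corollary~\ref{cor:tails}(a).
\end{example}

The segmentations constructed above give different information to different firms. When the mean is finite, positive profit is impossible without this feature.

\begin{theorem}\label{thm:public}
Fix any $n\ge2$, any $\mu$, and any $(q_i)_{i\in N}$ satisfying \eqref{eq:q}.
\begin{enumerate}[(a)]
\item If $\E[\omega]<\infty$, all firms earn zero in every equilibrium of every public segmentation profile.
\item If $\E[\omega]=\infty$, there is a public segmentation profile under which $(t,\dots,t)$ is an equilibrium profit vector for every $t\in[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $m$ for the common message, and let $R_m(a):=a\Pr(\omega\ge a\mid m)$ be monopoly revenue in segment $m$. This function is left-continuous and upper semicontinuous, and $R_m(0)=0$. Given $m$, prices are independent of $\omega$.

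(a) Fix an equilibrium. Almost surely, $\overline{R}_m:=\sup_aR_m(a)\le\E[\omega\mid m]<\infty$. A firm can apply a price cap on any Borel set of messages, so \eqref{eq:cap} also holds conditionally on $m$. Summing over firms, we find that for almost every $m$ and every rational $a>0$,
\begin{align*}
na\Pr(P>a\mid m)&\le nR_m(a)\Pr(\pmin>a\mid m)\le\E[P\,\one\{P>a\}\mid m]\\
&=\E[R_m(\pmin)\one\{\pmin>a\}\mid m]\le\overline{R}_m\Pr(\pmin>a\mid m).
\end{align*}
Fix such an $m$ with $\overline{R}_m<\infty$, and suppose $\E[P\mid m]>0$. The inequality between the first and third terms extends to all $a>0$ by right-continuity. By \eqref{eq:positive}, the conditional law of $P$ has unbounded support, so $\Pr(\pmin>a\mid m)>0$ for every $a$. Dividing by this probability gives $nR_m(a)\le\overline{R}_m$ for rational $a>0$, and then for all $a>0$ by left-continuity. Hence $n\overline{R}_m\le\overline{R}_m$, so $\overline{R}_m=0$. This contradicts $0<\E[P\mid m]\le\overline{R}_m$. Therefore $\E[P]=0$.

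(b) We first split the market into segments with unbounded revenue. Take $B_j$ and $e_j$ from \eqref{eq:blocks}, and let $S_j:=e_0+\dots+e_j$. From now on, $j$ ranges over the indices with $e_j>0$. Put $\gamma_j:=e_j/S_j\in(0,1]$. Then $\sum_j\gamma_j=\infty$, because for every $l$ we have $\sum_{l<j\le L}\gamma_j\ge1-S_l/S_L\to1$ as $L\to\infty$.

Let $\Gamma$ be the law of a sequence $\xi=(\xi_j)$ of independent $\{0,1\}$-valued variables with means $\gamma_j$. Define
\[
\mu_\xi:=\mu|_{[0,1)}+\sum_j\frac{\xi_j}{\gamma_j}\,\mu|_{B_j}.
\]
Then $\Gamma(d\xi)\,\mu_\xi(d\omega)$ is a probability law whose $\omega$-marginal is $\mu$. Use it as the joint law of $\omega$ and the public message $m=\xi$. The law of the message has density $\mu_\xi(\Omega)$ with respect to $\Gamma$. So, almost surely, $0<\mu_\xi(\Omega)<\infty$ and, by the second Borel--Cantelli lemma, $\xi_j=1$ for infinitely many $j$. For each such $j$,
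\[
R_m(2^j)\ge\frac{2^j\mu(B_j)}{\gamma_j\,\mu_\xi(\Omega)}\ge\frac{S_j}{2\mu_\xi(\Omega)}.
\]
Thus $R_m$ is unbounded for almost every $m$.

In each such segment we use the mixed strategies of \cite{BM1999}, adapted to a revenue function that may be discontinuous. For $z>0$, let $\rho_m(z):=\min\{a:R_m(a)\ge z\}$. The minimum exists by upper semicontinuity, and $R_m(\rho_m(z))=z$ by left-continuity. So $\rho_m$ is strictly increasing. It is jointly measurable in $(m,z)$: for $y>0$, we have $\rho_m(z)\le y$ exactly when the supremum of $R_m$ over the rationals in $[0,y]$ is at least $z$.

Fix $t>0$. Each firm $i$ independently draws $Z_i$ with $\Pr(Z_i\ge z)=\min\{1,(t/z)^k\}$, and charges $\rho_m(Z_i)$. Consider any price $y$. If $R_m(y)=0$, it earns nothing. If $R_m(y)=z>0$, then $y\ge\rho_m(z)$, so a sale requires $Z_h\ge z$ for every rival $h$. The price therefore earns at most $z(t/z)^{k(n-1)}=t$. A price $\rho_m(z)$ with $z\ge t$ earns exactly $t$, since ties have probability zero. So these strategies form an equilibrium in which every firm earns $t$. For $t=0$, all firms charge $0$.
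\end{proof}

\section{Discussion and Future Work}

The closest earlier result is the zero-profit theorem of \cite{XZZ2026} for bounded WTP, which builds on the analysis of correlated equilibrium in \cite{JS2015}. Theorem~\ref{thm:main} replaces boundedness by a necessary and sufficient condition, gives the attainable industry profits when that condition fails, and settles their question about the Folk Theorem. Like their result, it can be read as a statement about Bayes correlated equilibria in the sense of \cite{BergemannMorris2016}.

For unsegmented markets, \cite{BM1999} and \cite{KW2000} tie positive profit to unbounded monopoly revenue, and \cite{BM2002} give zero-profit conditions that allow discontinuous demand. The pricing strategies in our opening example and in Theorem~\ref{thm:public}(b) come from this literature. Theorem~\ref{thm:public} shows that public segmentation moves the threshold from unbounded revenue to an infinite mean. These conditions differ: $D(a)=\min\{1,1/a\}$ has bounded revenue and an infinite mean. Private segmentation moves the threshold further, to $\Pi_n(\mu)>0$.

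The deviation in Step 1 is the one that \cite{XZZ2026} use near the highest transaction price. It is also the uniform price cut of \cite{BBM2021}, and it mirrors the uniform upward deviation of \cite{BBM2017} in first-price auctions. We borrow from these two papers the plan of bounding the price distribution by such deviations and then constructing information that attains the bound. Our opening example is analogous to the structure in \cite{BBM2017} where a common value is the maximum of independent signals.\footnote{The exponent $(n-1)/n$ also appears in approximate equilibria with known values. See \cite{BM2004} for Bertrand competition, and the 2026 preprint \emph{Square-Root Revenue Loss of Approximate Correlated Equilibria in First-Price Auctions}, arXiv:2612.32572, for auctions.} In \cite{BBM2021}, profit rests on the chance that a consumer receives only one quote. Here every consumer sees all $n$ prices, and profit rests on the upper tail of an uncertain WTP. Formula \eqref{eq:Pi} measures how much profit that tail can sustain.

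Two questions remain open. When $0<\Pi_n(\mu)<\infty$, we have determined the range of industry profit but not the full set of unequal profit vectors. We have also kept costs equal throughout, and it would be useful to find the counterpart of \eqref{eq:Pi} for firms with different marginal costs.

\begin{thebibliography}{99}

\bibitem[Baye and Morgan(1999)]{BM1999}
Baye, M.~R. and J.~Morgan (1999). A folk theorem for one-shot Bertrand games. \emph{Economics Letters} 65(1), 59--65.

\bibitem[Baye and Morgan(2002)]{BM2002}
Baye, M.~R. and J.~Morgan (2002). Winner-take-all price competition. \emph{Economic Theory} 19, 271--282.

\bibitem[Baye and Morgan(2004)]{BM2004}
Baye, M.~R. and J.~Morgan (2004). Price dispersion in the lab and on the Internet: Theory and evidence. \emph{RAND Journal of Economics} 35(3), 449--466.

\bibitem[Bergemann et~al.(2015)]{BBM2015}
Bergemann, D., B.~Brooks, and S.~Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3), 921--957.

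\bibitem[Bergemann et~al.(2017)]{BBM2017}
Bergemann, D., B.~Brooks, and S.~Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85(1), 107--143.

\bibitem[Bergemann et~al.(2021)]{BBM2021}
Bergemann, D., B.~Brooks, and S.~Morris (2021). Search, information, and prices. \emph{Journal of Political Economy} 129(8), 2275--2319.

\bibitem[Bergemann and Morris(2016)]{BergemannMorris2016}
Bergemann, D. and S.~Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics} 11(2), 487--522.

\bibitem[Elliott et~al.(2026)]{EGKL2026}
Elliott, M., A.~Galeotti, A.~Koh, and W.~Li (2026). Market segmentation through information. \emph{Review of Economic Studies}.

\bibitem[Jann and Schottm\"uller(2015)]{JS2015}
Jann, O. and C.~Schottm\"uller (2015). Correlated equilibria in homogeneous good Bertrand competition. \emph{Journal of Mathematical Economics} 57, 31--37.

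\bibitem[Kaplan and Wettstein(2000)]{KW2000}
Kaplan, T.~R. and D.~Wettstein (2000). The possibility of mixed-strategy equilibria with constant-returns-to-scale technology under Bertrand competition. \emph{Spanish Economic Review} 2(1), 65--71.

\bibitem[Rhodes and Zhou(2024)]{RZ2024}
Rhodes, A. and J.~Zhou (2024). Personalized pricing and competition. \emph{American Economic Review} 114(7), 2141--2170.

\bibitem[Xu et~al.(2026)]{XZZ2026}
Xu, Z., M.~Zhang, and W.~Zhao (2026). A note on market segmentation and Bertrand competition. arXiv:2608.07918.

\end{thebibliography}

\end{document}
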